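# Learning to Balance Interference and Correlation: How Many Days Does a Spatial Design Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Under spatial interference, the best cluster-randomized design depends on a covariance matrix that must be learned from a few days of data on many regions. We determine how many days are needed. Consider a planar map with $R$ regions and bounded degree, and residuals with nonnegative covariances, comparable variances and bounded kurtosis. From $N$ days one can learn a design whose variance exceeds the optimum by an expected fraction $O(\min\{\sqrt{R/N},N^{-1/4}\})$. No stationarity, sparsity or decay is assumed, and on the square grid no procedure does better. Hence order $\varepsilon^{-4}$ days suffice for accuracy $\varepsilon$, however large the city. Decay of the covariance improves this rate only beyond a sharp threshold. With three long-range edges per region, or negative covariances of size $1/R$, order $R/\varepsilon^2$ days can be necessary. Our method is also an approximation scheme for the exact mean squared error, and its $2^{O(\varepsilon^{-2})}$ dependence on the accuracy is optimal under Gap-ETH.

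## 1. Introduction

**Background.** In a spatial experiment, interference favors large clusters and positive correlation favors small ones. Zhu et al. (2025) quantify this trade-off for the doubly robust (DR) estimator and propose adapting the clustering to the residual covariance matrix $\Sigma$. They estimate $\Sigma$ from earlier days of the experiment and minimize a graph cut surrogate for the mean squared error (MSE). Their theory treats $\Sigma$ as known.

Their motivating experiments last two weeks, and their simulated city has 85 regions. The sample covariance matrix is then singular, and it is used to compare exponentially many clusterings. This raises a question: *how many days does it take to learn a nearly optimal design, and must that number grow with the city?* Two examples show why geometry should matter.

**Example 1: Ridesharing.** Adjacent zones of a city form a planar graph. Weather and commuting can correlate distant zones in irregular ways, but the map can be cut into small pieces cheaply.

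**Example 2: Social networks.** A sparse friendship graph may have no cheap cuts. Good designs may then need very large clusters, whose variances are hard to compare.

**Contributions.** The *regret* of a design is its relative excess variance over the best cluster-randomized design for the true $\Sigma$.

**Methodologically**, we fix a thin buffer of single-region clusters and minimize the exact plug-in MSE within each remaining piece. On a planar map the pieces should have about $\sqrt N$ regions.

**Theoretically**, we prove four results.

- **Minimax rate.** On the $d$-dimensional grid, $d\ge2$, the minimax regret has order $\min\{\sqrt{R/N},N^{-1/(d+2)}\}$, with no logarithmic factor. The upper bound for $d=2$ holds on every planar graph of bounded degree (Theorems 1 and 2).
- **A threshold for decay.** Suppose each region's total covariance beyond distance $r$ is $O(r^{-\alpha})$. Knowing this does not improve the rate when $\alpha\le1$. We find the rate for every $\alpha$ (Theorem 3).
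- **Geometry and sign.** Slight violations of planarity or nonnegativity make the required number of days linear in $R$ (Theorem 4).
- **Computation.** For known $\Sigma$ on a planar map, regret $\varepsilon$ is attainable in time $O(R\log R)+2^{O(\varepsilon^{-2})}R$. Exact optimization is NP-hard, and the exponent $\varepsilon^{-2}$ is optimal under Gap-ETH (Theorem 5).

### 1.1 Related works

**Design under interference.** Graph cluster randomization is due to Ugander et al. (2013), and Leung (2022) derives rate-optimal spatial clusterings. Viviano et al. (2023) and Thiyageswaran et al. (2026) optimize worst-case criteria. Kandiros et al. (2026) and Karwa and Airoldi (2026) develop minimax theory over classes of potential outcomes. Our benchmark is instead the best clustering for the actual covariance. The variance formula we use is from Yang et al. (2024). Zhu et al. (2025) describe its minimization as NP-hard without giving a reduction. Their surrogate omits a second-order interference term $I_2$, whose tractable treatment they leave open. All our results include that term.

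**Learning a design.** Without interference, learning an allocation from earlier data is well studied (Hahn et al., 2011; Dai et al., 2023). Under interference, the closest work is Viviano (2026), who bounds the regret of a design chosen after a pilot. There, dependence vanishes beyond a fixed number of hops, units of the same type share their covariance structure, and the pilot's convergence rate is assumed. We let every entry of $\Sigma$ be a separate unknown and prove matching lower bounds.

**Covariance estimation.** Bickel and Levina (2008), Cai et al. (2010) and Cai and Yuan (2016) estimate covariance matrices under decay conditions. Applied to our problem, banding gives regret $N^{-\alpha/(2\alpha+d)}$. We beat this for every $\alpha<1$ without assuming decay. Our testing argument uses row perturbations like those of Cai et al. (2010). The new step is to make the optimal design reveal each perturbation. Controlling only lower tails under a fourth-moment condition follows Oliveira (2016).

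**Planar approximation schemes.** Optimizing separately on small pieces goes back to Lipton and Tarjan (1980) and Baker (1994), and Marx (2007) proves optimality results for such schemes. Our objective couples all pairs of regions, so the planarity of the map does not make it a planar objective.

## 2. Preliminaries

We first recall the model and design class of Zhu et al. (2025), and then define the learning problem.

**Model.** The regions are the $R$ vertices of a graph $G$ of maximum degree at most $\Delta$. Let $\mathcal N_i$ consist of $i$ and its neighbors, and let $\mathcal N(S)=\bigcup_{i\in S}\mathcal N_i$. Each day, $Y_i=g_i(\mathbf A,\mathbf O)+e_i$, where $g_i$ depends on the treatments $\mathbf A$ only through $\mathcal N_i$. The residual vector $e$ has mean zero and covariance $\Sigma$, and is independent of $\mathbf A$ and of the covariates $\mathbf O$. The pairs $(\mathbf O,e)$ are i.i.d. across days.

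**Design.** A design $\mathcal C$ is a partition of the regions into clusters, each treated independently with probability $1/2$. Let $m_{ij}$ count the clusters that meet both $\mathcal N_i$ and $\mathcal N_j$. Put

$$K_{ij}=2^{m_{ij}-1}\,\mathbb I(m_{ij}>0),\qquad V(\mathcal C,\Sigma)=\sum_{i,j}K_{ij}\Sigma_{ij}.$$

Note that $0\le K_{ij}\le2^\Delta$. With the true $g_i$, one day's DR estimate of the average treatment effect is unbiased and has variance

$$\operatorname{Var}\{\mathrm{CATE}(\mathbf O)\}+4V(\mathcal C,\Sigma),\tag{1}$$

where $\mathrm{CATE}(\mathbf O)=\sum_i\{g_i(\mathbf 1,\mathbf O)-g_i(\mathbf 0,\mathbf O)\}$. See Yang et al. (2024, Theorem 2) and Zhu et al. (2025, Appendix B.1). The term $4V$ is the whole design-dependent part, written $\mathrm{SC}+I_1+I_2$ in the latter paper.

**Regret.** Define

$$V^*(\Sigma)=\min_{\mathcal C}V(\mathcal C,\Sigma),\qquad \operatorname{Reg}(\mathcal C)=\frac{V(\mathcal C,\Sigma)}{V^*(\Sigma)}-1.$$

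A learner maps $N$ residual vectors $e_1,\dots,e_N\in\mathbb R^R$ to a design $\widehat{\mathcal C}$, possibly at random. Its risk is $\mathbb E\operatorname{Reg}(\widehat{\mathcal C})$. The minimax regret $\mathcal R_N(G)$ is the smallest worst-case risk over the residual laws satisfying the following condition, for a fixed $\kappa\ge3$.

**Assumption 1.** (i) $\Sigma_{ij}\ge0$ for all $i,j$. (ii) $1\le\Sigma_{ii}\le\kappa$ for all $i$. (iii) $\mathbb E(u^\top e)^4\le\kappa(u^\top\Sigma u)^2$ for all $u\in\mathbb R^R$.

Common shocks and arbitrary long-range positive correlations are allowed. Theorem 1 also permits estimated residuals. Our lower bounds give the learner the true residuals, so they apply whatever designs were run on the $N$ days.

Throughout, $c,C>0$ are constants that depend only on $\Delta$, $\kappa$ and the dimension $d$. The *grid* is $\{1,\dots,n\}^d$ with nearest-neighbor edges and $R=n^d$. We write

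$$r_d(R,N)=\min\{\sqrt{R/N},\;N^{-1/(d+2)}\}.$$

## 3. Learning the Optimal Design

Section 3.1 gives the algorithm, and Section 3.2 shows that its rate is optimal. Section 3.3 examines the assumptions, and Section 3.4 treats computation. Proofs are in the appendices.

### 3.1 Local designs: the algorithm and its regret

An *$s$-separator* is a set $Z$ such that each component of $G-Z$ has at most $s$ regions. Its *buffer* is $M=\mathcal N(Z)$. Its *pieces* are the nonempty sets $Q\setminus M$, where $Q$ is a component of $G-Z$.

Call two regions *linked* if $\mathcal N_i\cap\mathcal N_j\ne\emptyset$. A design is *local* if each region of $M$ is its own cluster and every other cluster is connected through links among its own regions. Such a cluster lies within one piece.

**Proposition 1.** *Let $Z$ be an $s$-separator.*

*(a) Under Assumption 1(i)–(ii), some local design $\mathcal C^\circ$ satisfies $V(\mathcal C^\circ,\Sigma)\le V^*(\Sigma)+C|Z|$.*

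*(b) For any symmetric matrix $S$, a minimizer of $V(\cdot,S)$ over local designs can be found, piece by piece, in $2^{O(s)}R$ operations.*

The reason for (a) is that inserting the buffer can raise $K_{ij}$ only when $i$ and $j$ share a neighbor in it. For all other pairs it can only help, because their covariances are nonnegative.

> **Algorithm 1: Localized plug-in design**
>
> **Input:** an $s$-separator $Z$ and residual estimates $\hat e_1,\dots,\hat e_N$.
>
> 1. Make each region of $\mathcal N(Z)$ its own cluster.
> 2. Set $\widehat\Sigma=N^{-1}\sum_t\hat e_t\hat e_t^\top$.
> 3. Minimize $V(\cdot,\widehat\Sigma)$ over local designs.
>
> **Output:** the minimizer $\widehat{\mathcal C}$.

**Theorem 1.** *Suppose Assumption 1 holds, $1\le s\le N/(16\kappa)$, and $\mathbb E\sum_t\|\hat e_t-e_t\|^2\le NR\delta^2$. Then Algorithm 1 satisfies*

$$\mathbb E\operatorname{Reg}(\widehat{\mathcal C})\le C\Big(\underbrace{|Z|/R}_{\text{buffer}}+\underbrace{\sqrt{s/N}}_{\text{sampling}}+\underbrace{\sqrt s\,\delta+s\delta^2}_{\text{residual estimation}}\Big).$$

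The estimates $\hat e_t$ may depend on the data in any way. If the regression functions are estimated at the rate $\delta=O(N^{-1/2})$, the last term is absorbed by the second.

**Corollary 1.** *For every planar $G$, $\mathcal R_N(G)\le C\,r_2(R,N)$. For the $d$-dimensional grid, $\mathcal R_N(G)\le C\,r_d(R,N)$.*

The algorithm limits the size of clusters. Limiting their number, as in the choice $m\le R^{2/3}$ implemented by Zhu et al. (2025), cannot give such a guarantee. Under unit variances and constant correlation $\rho>0$, every design with $m$ clusters has $V\ge\rho R^2/m$, whereas $V^*\le CR$. That choice therefore has regret at least $c\rho R^{1/3}-1$ for every $N$.

### 3.2 A matching lower bound

**Theorem 2.** *Let $G$ be the grid with $d\ge2$ and $n\ge n_0(d)$. For every $N\ge1$,*

$$\mathcal R_N(G)\ge c\,r_d(R,N).$$

*The bound holds for the average risk under a prior on Gaussian laws with unit variances and with eigenvalues in $[1/2,3/2]$. Under each of these laws, every adjacent pair has covariance at least that of every non-adjacent pair.*

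The last property implies the decaying covariance condition of Zhu et al. (2025, Assumption 2). That condition therefore does not make learning easier.

The exponent has a simple explanation in the plane. Splitting an $L\times L$ district into a few large parts costs about $1/L$ per region. So a region can have total covariance of order $1/L$ with the rest of its district while the district remains worth keeping together. We arrange for this small quantity to decide whether the region should leave the district's cluster. Its correlation with the district total is of order $L^{-2}$, which takes $L^4$ days to detect.

The same rate governs experiments that update their design as they run.

**Corollary 2.** *Suppose the $g_i$ are known and the design $\mathcal C_t$ on day $t$ is chosen from earlier days. The average of the $N$ daily DR estimates has MSE*

$$N^{-1}\big[\operatorname{Var}\{\mathrm{CATE}(\mathbf O)\}+4V^*(\Sigma)(1+\bar r)\big],\qquad \bar r=N^{-1}\sum_t\mathbb E\operatorname{Reg}(\mathcal C_t).$$

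*On the grids of Theorem 2, the minimax value of $\bar r$ has order $r_d(R,N)$.*

### 3.3 The roles of decay, geometry and sign

On the grid, consider the decay condition

$$\sum_{j:\|j-i\|_\infty\ge r}\Sigma_{ij}\le\Lambda r^{-\alpha}\quad\text{for all } i \text{ and all } r\ge1.\tag{2}$$

**Theorem 3.** *Fix $d\ge2$, $\alpha>0$ and $\Lambda\ge\Lambda_0(d,\alpha)$, and let $n\ge n_0(d)$. Over Gaussian laws satisfying Assumption 1 and (2), the minimax regret has order*

$$\min\{\sqrt{R/N},\;N^{-\bar\alpha/(2\bar\alpha+d)}\},\qquad\bar\alpha=\max\{\alpha,1\}.$$

*The implied constants may also depend on $\alpha$ and $\Lambda$.*

Thus the freedom to cut the map is worth as much as assuming (2) with $\alpha=1$. The next result shows that cheap cuts and nonnegativity are both needed.

**Theorem 4.** *Start from the $n\times n$ grid, with $n$ sufficiently large. In each case below, every learner has worst-case risk at least $c\min\{1,\sqrt{R/N}\}$, already for Gaussian laws with eigenvalues in $[1/2,3/2]$.*

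*(a) Suitable edges are added, at most three at each region, and Assumption 1 is kept.*

*(b) The grid is unchanged, and Assumption 1(i) is weakened to $\Sigma_{ij}\ge-1/R$.*

The bound in (a) is tight: use Theorem 1 with $Z=\emptyset$ when $N\ge16\kappa R$, and single-region clusters otherwise. On such a network, learning the design takes as many days, up to constants, as estimating a general well-conditioned covariance matrix in operator norm.

### 3.4 The cost of computation

Gap-ETH (Dinur, 2016; Manurangsi and Raghavendra, 2017) concerns 3-CNF formulas with $\nu$ variables and $O(\nu)$ clauses. It asserts that, for some fixed fraction, no $2^{o(\nu)}$-time algorithm distinguishes satisfiable formulas from those in which every assignment violates that fraction of the clauses.

**Theorem 5.** *Suppose $\Sigma$ is known and satisfies Assumption 1(i)–(ii).*

*(a) On planar graphs, a design with regret at most $\varepsilon\in(0,1)$ can be found in $O(R\log R)+2^{O(\varepsilon^{-2})}R$ operations.*

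*(b) Finding an optimal design is NP-hard, even on the square grid.*

*(c) Under Gap-ETH, no algorithm guarantees regret at most $\varepsilon$ on the square grid in time $2^{o(\varepsilon^{-2})}R^{O(1)}$.*

## References

Baker, B. S. (1994). Approximation algorithms for NP-complete problems on planar graphs. *J. ACM* 41.

Bickel, P. J. and Levina, E. (2008). Regularized estimation of large covariance matrices. *Ann. Statist.* 36.

Bollobás, B. (1988). The isoperimetric number of random regular graphs. *European J. Combin.* 9.

Cai, T. T. and Yuan, M. (2016). Minimax and adaptive estimation of covariance operator for random variables observed on a lattice graph. *JASA* 111.

Cai, T. T., Zhang, C.-H. and Zhou, H. H. (2010). Optimal rates of convergence for covariance matrix estimation. *Ann. Statist.* 38.

Dai, J., Gradu, P. and Harshaw, C. (2023). Clip-OGD: An experimental design for adaptive Neyman allocation in sequential experiments. *NeurIPS*.

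Dinur, I. (2016). Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. ECCC TR16-128.

Garey, M. R., Johnson, D. S. and Stockmeyer, L. (1976). Some simplified NP-complete graph problems. *Theoret. Comput. Sci.* 1.

Hahn, J., Hirano, K. and Karlan, D. (2011). Adaptive experimental design using the propensity score. *J. Bus. Econom. Statist.* 29.

Kandiros, V., Harshaw, C. and Sävje, F. (2026). A design-based minimax theory for network experiments. arXiv:2608.04909.

Karwa, V. and Airoldi, E. M. (2026). Minimax designs and estimators for causal inference under network interference. arXiv:2611.08560.

Leung, M. P. (2022). Rate-optimal cluster-randomized designs for spatial interference. *Ann. Statist.* 50.

Lipton, R. J. and Tarjan, R. E. (1980). Applications of a planar separator theorem. *SIAM J. Comput.* 9.

Manurangsi, P. and Raghavendra, P. (2017). A birthday repetition theorem and complexity of approximating dense CSPs. *ICALP*.

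Marx, D. (2007). On the optimality of planar and geometric approximation schemes. *FOCS*.

Oliveira, R. I. (2016). The lower tail of random quadratic forms with applications to ordinary least squares. *Probab. Theory Related Fields* 166.

Papadimitriou, C. H. and Yannakakis, M. (1991). Optimization, approximation, and complexity classes. *J. Comput. System Sci.* 43.

Thiyageswaran, V., Kokot, A., Brennan, J., Meilă, M., Yu, C. L. and Fazel, M. (2026). Optimal design under interference, homophily, and robustness trade-offs. arXiv:2601.17145.

Ugander, J., Karrer, B., Backstrom, L. and Kleinberg, J. (2013). Graph cluster randomization: Network exposure to multiple universes. *KDD*.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Viviano, D. (2026). Experimental design under network interference. arXiv:2003.08421, June 2026 version.

Viviano, D., Lei, L., Imbens, G., Karrer, B., Schrijvers, O. and Shi, L. (2023). Causal clustering: design of cluster experiments under network interference. arXiv:2310.14983.

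Yang, Y., Shi, C., Yao, F., Wang, S. and Zhu, H. (2024). Spatially randomized designs can enhance policy evaluation. arXiv:2403.11400.

Zhu, J., Li, J., Zhou, H., Lin, Y., Lin, Z. and Shi, C. (2025). Balancing interference and correlation in spatial experimental designs: A causal graph cut approach. *ICML*. arXiv:2505.20130.

## A. Covariance matrices for the lower bounds

All the lower bounds use one construction. It creates order $R$ locations at which the interference cost of detaching a small cluster exactly equals the correlation gain. Small perturbations then decide each of these ties.

**Terminals and blocks.** Work on the grid, with unit vectors $\mathbf u_1,\dots,\mathbf u_d$. Set

$$\Delta=2d+3,\qquad\eta=\frac1{8\Delta},\qquad k=128d^2,\qquad\ell=2k+5,\qquad q=\lfloor n/\ell\rfloor.$$

Divide $\{1,\dots,q\ell\}^d$ into cubes of side $\ell$. Given an integer $2\le L\le q$, group these into $\lfloor q/L\rfloor^d$ cubic *blocks* of $L^d$ cubes each, ignoring leftover cubes. The centers of the cubes in the blocks are the *terminals*. They form a set $X$ with $|X|\ge(4\ell)^{-d}R$.

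**Rays and ports.** For $x\in X$, let $S_1(x)$ and $S_2(x)$ be the sets of regions at grid distance 1 and 2 from $x$, and let $E_x$ be the set of edges between them. Each $u\in S_1(x)$ lies on $2d-1$ of these edges. Each of the $2d^2$ regions $v\in S_2(x)$ lies on $n_v\in\{1,2\}$ of them. Put

$$w_v=1+n_v\Big(\frac1{2d-1}+2\eta\Big).$$

Then $1\le w_v\le2$, and

$$\sum_{v\in S_2(x)}w_v=|S_1(x)|+|S_2(x)|+2\eta|E_x|.\tag{3}$$

The *ray* of $v$ is the path $v_t=v+t\mathbf u$, $0\le t\le k$, where $\mathbf u$ is the signed unit vector of the first nonzero coordinate of $v-x$. It stays in the cube of $x$, and $v_t$ is at distance $t+2$ from $x$. For $t\ge1$, exactly one coordinate of $v_t-x$ has absolute value at least 2, and it determines $\mathbf u$. Hence the rays are disjoint.

The ray of $x+2\mathbf u_1$ is the *main ray* of $x$. Its point $p_x=x+3\mathbf u_1$ is the *port* of $x$.

**The matrix.** Choose prices $a_x\in[0,1]$ for $x\in X$. Choose a symmetric, entrywise nonnegative matrix $\Gamma$ with row sums at most $\gamma$, supported on pairs of distinct terminals in the same block. Let $\Sigma$ be symmetric with the following entries, and zeros elsewhere:

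- $1$ on the diagonal and $\eta$ on every edge of $G$;
- $w_v/(2k)$ at $(x,v_t)$ for $v\in S_2(x)$ and $1\le t\le k$, with $w_v-a_x$ replacing $w_v$ on the main ray;
- $\Gamma_{xx'}$ at pairs of distinct terminals.

We use three settings.

- **Plain.** $G$ is the grid and $\gamma\le\eta/(3L)$.
- **Shortcut.** $L$ is the largest even integer at most $q$, so there is one block. For an absolute $h\in(0,1]$ and every large even order, there is a 3-regular graph in which each set $J$ of at most half the vertices has at least $h|J|$ outgoing edges (Bollobás, 1988). Add such a graph on the ports to $G$, and require $\gamma\le h\eta/2$.
- **Signed.** $G$ is the grid and $L=q$. With $\beta=\min\{2^{-\Delta}\eta,(4\ell)^{-d}\}$, set the entry between any two distinct ports to $-\beta/|X|\ge-1/R$. Require $\gamma\le\beta/2$.

Given a design, call a ray of $x$ *intact* if it lies in a single cluster and that cluster meets $\mathcal N_x$. Let $T(\mathcal C)$ be the set of terminals whose main ray is not intact. This set does not depend on $a$ or $\Gamma$. For $T\subseteq X$, define

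$$F(T)=\sum_{x\in T}a_x+\sum_{x,x'\in X\setminus T}\Gamma_{xx'},$$

where the second sum is over ordered pairs.

**Proposition 2.** *In each setting, $\Sigma$ has eigenvalues in $[1/2,3/2]$ and off-diagonal entries at most $\eta$. Every design satisfies*

$$\operatorname{Reg}(\mathcal C)\ge\frac2{3R}\Big\{F(T(\mathcal C))-\min_{T\subseteq X}F(T)\Big\}.$$

## B. Proofs

### B.1 Proof of Proposition 1

If $P=Q\setminus M$ is a piece, no region of $P$ has a neighbor in $Z$, so $\mathcal N(P)\subseteq Q$. The sets $\mathcal N(P)$ are therefore disjoint and have size at most $s$. In particular, no link joins two pieces.

(a) Start from an optimal design $\mathcal C^*$. Make each region of $M$ a singleton, and split what remains of each cluster into its components under links. The result $\mathcal C^\circ$ is local.

Any two regions in $\mathcal N_i$ are linked, so $\mathcal N_i$ meets at most one component from each original cluster. If $\mathcal N_i\cap\mathcal N_j\cap M=\emptyset$, it follows that $m^\circ_{ij}\le m^*_{ij}$, and hence $K^\circ_{ij}\Sigma_{ij}\le K^*_{ij}\Sigma_{ij}$.

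Every other ordered pair lies in $\mathcal N_z\times\mathcal N_z$ for some $z\in M$. There are at most $(\Delta+1)^3|Z|$ such pairs, and each contributes at most $2^\Delta\kappa$.

(b) For each family $\mathcal F$ consisting of an odd number of clusters, let $U_{\mathcal F}=\bigcap_{J\in\mathcal F}\mathcal N(J)$. A set of $m\ge1$ elements has $2^{m-1}$ subsets of odd size, and the empty set has none. Therefore

$$K=\sum_{|\mathcal F|\text{ odd}}\mathbf 1_{U_{\mathcal F}}\mathbf 1_{U_{\mathcal F}}^\top.\tag{4}$$

Each region $i$ lies in $K_{ii}\le2^\Delta$ of these sets.

For a local design, a family with $U_{\mathcal F}\neq\emptyset$ contains clusters from at most one piece. Grouping the terms of (4) accordingly gives

$$V(\mathcal C,S)=V_M(S)+\sum_PV_P(\mathcal C,S).\tag{5}$$

Here $V_M$ collects the families made only of buffer singletons, and is the same for all local designs. The term $V_P$ depends only on the partition of $P$. It is a sum of terms $\mathbf 1_U^\top S\mathbf 1_U$ with $U\subseteq\mathcal N(P)$.

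An admissible partition of $P$ is determined by the links that lie within its clusters. There are at most $2^{\Delta^2s}$ choices, and each can be evaluated in time polynomial in $s$. ∎

### B.2 Proof of Theorem 1

Since $K_{ii}\ge1$, we have $V^*\ge R$. When every region is its own cluster, $K_{ij}$ vanishes except on linked pairs, so $V\le CR$. Thus

$$R\le V^*\le V(\mathcal C^\circ,\Sigma)\le V^*+C|Z|\le CR.\tag{6}$$

**Lower tails.** Let $\widetilde\Sigma=N^{-1}\sum_te_te_t^\top$. For each piece define

$$\xi_P=\max_{\emptyset\ne U\subseteq\mathcal N(P)}\Big(1-\frac{\mathbf 1_U^\top\widetilde\Sigma\mathbf 1_U}{\mathbf 1_U^\top\Sigma\mathbf 1_U}\Big)_+.$$

Each ratio is an average of $N$ i.i.d. variables $W\ge0$ with $\mathbb EW=1$ and $\mathbb EW^2\le\kappa$. For $\lambda\ge0$ they satisfy $\mathbb E\exp(-\lambda W)\le\exp(-\lambda+\kappa\lambda^2/2)$. Chernoff's bound and a union bound give

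$$\Pr(\xi_P>y)\le2^s\exp\{-Ny^2/(2\kappa)\},\qquad y>0.$$

Integrating this bound, and using $s\le N/(16\kappa)$, we obtain

$$\mathbb E\xi_P^2\le\frac{4\kappa s}N,\qquad\Pr(\xi_P>1/2)\le\exp\Big(-\frac N{16\kappa}\Big)\le\frac{16\kappa}N.\tag{7}$$

**Estimated residuals.** Put

$$B_P=\frac{2^\Delta s}N\sum_t\sum_{i\in\mathcal N(P)}(\hat e_{it}-e_{it})^2.$$

Then $\sum_P\mathbb EB_P\le2^\Delta s\delta^2R$. By (4), $V_P(\mathcal C,\widetilde\Sigma)^{1/2}$ is a seminorm of $(e_1,\dots,e_N)$. Each set $U$ in it has at most $s$ regions, and each region lies in at most $2^\Delta$ sets. The triangle and Cauchy–Schwarz inequalities give, for every local design,

$$\big|V_P(\mathcal C,\widehat\Sigma)^{1/2}-V_P(\mathcal C,\widetilde\Sigma)^{1/2}\big|\le B_P^{1/2}.$$

Write $W_P=V_P(\mathcal C^\circ,\widetilde\Sigma)$. By (5), $\widehat{\mathcal C}$ minimizes each $V_P(\cdot,\widehat\Sigma)$, so

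$$V_P(\widehat{\mathcal C},\widetilde\Sigma)\le\big(W_P^{1/2}+2B_P^{1/2}\big)^2.$$

**Combining the bounds.** By the definition of $\xi_P$, we have $(1-\xi_P)V_P(\widehat{\mathcal C},\Sigma)\le V_P(\widehat{\mathcal C},\widetilde\Sigma)$. When $\xi_P\le1/2$, use $(1-\xi_P)^{-1}\le1+2\xi_P\le2$. Otherwise use the deterministic bound $V_P(\widehat{\mathcal C},\Sigma)\le2^\Delta\kappa s|\mathcal N(P)|$. This yields

$$V_P(\widehat{\mathcal C},\Sigma)\le(1+2\xi_P)W_P+8\sqrt{W_PB_P}+8B_P+2^\Delta\kappa s|\mathcal N(P)|\,\mathbb I(\xi_P>1/2).$$

Now $\mathbb EW_P=V_P(\mathcal C^\circ,\Sigma)$. Minkowski's inequality and Assumption 1(iii) give $(\mathbb EW_P^2)^{1/2}\le\sqrt\kappa\,\mathbb EW_P$. Take expectations, sum over pieces, and apply Cauchy–Schwarz with (6) and (7):

$$\mathbb EV(\widehat{\mathcal C},\Sigma)\le V(\mathcal C^\circ,\Sigma)+CR\big(\sqrt{s/N}+\sqrt s\,\delta+s\delta^2+s/N\big).$$

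The theorem follows from (6) and $s\le N$. ∎

### B.3 Proof of Corollary 1

A planar graph has an $s$-separator of size $O(R/\sqrt s)$, computable in time $O(R\log R)$ (Lipton and Tarjan, 1980). On the grid, the regions with some coordinate divisible by $\lfloor s^{1/d}\rfloor+1$ form an $s$-separator of size at most $dRs^{-1/d}$. Take $d=2$ in the planar case.

If $N^{2/(d+2)}<16\kappa$, then $r_d\ge c$, and single-region clusters have regret at most $C$. Otherwise apply Theorem 1 with $\delta=0$. Use $Z=\emptyset$ and $s=R$ when $R\le N^{d/(d+2)}$. In the remaining case use the separator above with $s=\lfloor N^{d/(d+2)}\rfloor$. ∎

### B.4 Proof of Proposition 2

**Spectrum.** The edge entries form a matrix of operator norm at most $\eta\Delta=1/8$. The ray entries form disjoint stars, each with $2d^2k$ leaves and weights at most $1/k$, so their norm is at most $\sqrt{2d^2/k}=1/8$. The matrix $\Gamma$ has norm at most $\gamma\le\eta$, and the negative entries have norm at most $\beta\le\eta$. Hence $\|\Sigma-I\|\le1/2$. Since $1/k\le\eta$, all off-diagonal entries are at most $\eta$.

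The one-cluster design has $K_{ij}\equiv1$, so $V^*\le\mathbf 1^\top\Sigma\mathbf 1\le3R/2$. Also $V^*>0$ by (4). Define

$$H(\mathcal C)=V(\mathcal C,\Sigma)-\mathbf 1^\top\Sigma\mathbf 1=\sum_{i,j}(K_{ij}-1)\Sigma_{ij}.$$

It suffices to prove that every value $F(T)-F(\emptyset)$ is attained by $H$, and that every design satisfies

$$H(\mathcal C)\ge F(T(\mathcal C))-F(\emptyset).\tag{8}$$

**Attainment.** Let $\mathcal C_T$ have the clusters $\mathcal N_x$, $x\in T$, and one further cluster containing all other regions. For this design:

- $K_{ij}=2$ if $i,j\in S_1(x)\cup S_2(x)$ for some $x\in T$;
- $K_{ij}=0$ if one of $i,j$ is in $T$ and the other is at distance at least 3 from it;
- $K_{ij}=1$ otherwise.

The only edges inside $S_1(x)\cup S_2(x)$ are those of $E_x$. Therefore

$$H(\mathcal C_T)=\sum_{x\in T}\Big(|S_1(x)|+|S_2(x)|+2\eta|E_x|-\sum_{v\in S_2(x)}w_v+a_x\Big)-\sum_{x\in T\text{ or }x'\in T}\Gamma_{xx'}.$$

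By (3), this equals $F(T)-F(\emptyset)$.

**A bound for arbitrary designs.** Fix $\mathcal C$ and write $T=T(\mathcal C)$. Call an edge *cut* if its endpoints lie in different clusters. Let $B$ be the set of endpoints of cut edges, and let $\chi$ count the cut edges outside $\bigcup_xE_x$. In each block choose a cluster containing the most ports. Let $D$ be the total number of ports outside the chosen cluster of their block.

On the diagonal and on edges, $K_{ij}\ge1$. Moreover $K_{ii}\ge2$ for $i\in B$, and $K_{ij}\ge2$ on cut edges. These entries therefore contribute at least $2\eta\chi+\sum_x\sum_{v\in S_2(x)}b_v$ to $H$, where

$$b_v=|B\cap\{v_0,\dots,v_k\}|+\sum_{u:\,uv\in E_x}\Big(\frac{\mathbb I(u\in B)}{2d-1}+2\eta\,\mathbb I(uv\text{ is cut})\Big).$$

Nothing is overcounted, because the rays are disjoint and each $u\in S_1(x)$ occurs in $2d-1$ terms.

Consider the ray of $v$. If it is intact, then $K_{xv_t}\ge1$ for all $t$, and its entries contribute a nonnegative amount. If it is not intact, they contribute at least $-w_v$, or at least $-w_v+a_x$ for a main ray. In that case $b_v\ge w_v$, for one of two reasons.

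- The ray contains a cut edge. Then two of its regions are in $B$, so $b_v\ge2\ge w_v$.
- The ray lies in a cluster that misses $\mathcal N_x$. Then all $n_v$ edges from $v$ to $S_1(x)$ are cut, so $b_v\ge w_v$ by the definition of $w_v$.

So the diagonal, edge and ray entries together contribute at least $\sum_{x\in T}a_x+2\eta\chi$.

If $x,x'\notin T$ and their ports share a cluster, that cluster meets both $\mathcal N_x$ and $\mathcal N_{x'}$, so $K_{xx'}\ge1$. The ordered pairs of terminals for which some port is outside the chosen cluster carry $\Gamma$-weight at most $2\gamma D$. Consequently

$$H(\mathcal C)\ge F(T)-F(\emptyset)+2\eta\chi-2\gamma D+H_-,\tag{9}$$

where $H_-$ is the contribution of the negative entries. It is zero except in the signed setting. It remains to show that the last three terms have a nonnegative sum.

**Plain setting.** The ports of a block form a copy of the grid $\{1,\dots,L\}^d$. In that grid, each set $J$ with $|J|\le L^d/2$ has at least $2|J|/L$ outgoing edges. To see this, route each ordered pair of points by correcting one coordinate at a time, in a fixed order. Each edge carries at most $L^{d+1}/2$ routes, and at least $|J|L^d$ routes cross the boundary of $J$.

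Apply this to the ports of each cluster other than the chosen one, in every block. Each edge is counted at most twice, so at least $D/L$ pairs of consecutive ports lie in different clusters.

For $j\ge2$, join consecutive ports $p$ and $p+\ell\mathbf u_j$ by a straight path in $G$. For $j=1$, use the three segments

$$p\to p+3\mathbf u_2\to p+3\mathbf u_2+\ell\mathbf u_1\to p+\ell\mathbf u_1.$$

These paths stay at distance at least 3 from every terminal, so they avoid $\bigcup_xE_x$. Each edge is used at most three times, and a path between different clusters contains a cut edge. Thus $D\le3L\chi$, which gives $\gamma D\le\eta\chi$.

**Shortcut setting.** The same count on the added 3-regular graph gives $hD\le2\chi$. Again $\gamma D\le\eta\chi$.

**Signed setting.** If two ports $p,p'$ are outside $B$, then $K_{pp'}$ is 1 when they share a cluster and 0 otherwise. Since $K_{pp'}\le2^\Delta$, we always have

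$$1-K_{pp'}\ge\mathbb I(p,p'\text{ in different clusters})-2^\Delta\,\mathbb I(p\in B\text{ or }p'\in B).$$

Each port is separated from at least $D$ others. At most $\chi$ ports lie in $B$, because ports are non-adjacent and are not incident to any $E_x$. Summing over ordered pairs gives

$$H_-\ge\beta D-2^{\Delta+1}\beta\chi\ge2\gamma D-2\eta\chi.$$

In all three settings, (9) implies (8). ∎

### B.5 Proofs of Theorems 2 and 4

**Lemma 1.** *In any setting of Appendix A, suppose that also $0<\gamma\le\frac14\sqrt{L^d/N}$. There is a prior on the matrices $\Sigma$ of that setting under which, for Gaussian residuals, every learner has average risk at least $c\gamma$.*

*Proof.* In each block, call $b=\lceil L^d/2\rceil$ terminals *anchors* and the others *probes*. There are at least $|X|/3$ probes. Draw independent fair bits $\sigma_x\in\{0,1\}$ for the probes. For a probe $x$ and an anchor $x'$ in its block, set

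$$\Gamma_{xx'}=\Gamma_{x'x}=\gamma\sigma_x/b.$$

All other entries of $\Gamma$ are zero, so its row sums are at most $\gamma$. Give probes price $\gamma$ and anchors price $2\gamma$.

Removing an anchor from $T$ saves $2\gamma$ and adds at most $2\gamma$, so it never increases $F$. When $T$ contains no anchors, a probe contributes $\gamma$ if it is in $T$ and $2\gamma\sigma_x$ otherwise. Hence, for every $T$,

$$F(T)-\min F\ge\gamma\cdot\#\{\text{probes }x:\ \mathbb I(x\in T)\ne\sigma_x\}.\tag{10}$$

Let $\Sigma,\Sigma'$ differ in one bit, and put $E=\Sigma-\Sigma'$. Then $\|E\|_F^2=2\gamma^2/b\le4\gamma^2/L^d$. The two Kullback–Leibler divergences between the corresponding Gaussian laws sum to

$$\tfrac12\operatorname{tr}(\Sigma'^{-1}E\Sigma^{-1}E)\le2\|E\|_F^2.$$

For $N$ days, each divergence is thus at most $8N\gamma^2/L^d\le1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$.

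As in Assouad's lemma, condition on all the other bits. Every guess of $\sigma_x$ is then wrong with probability at least $1/4$. This applies to the guess $\mathbb I(x\in T(\widehat{\mathcal C}))$. By (10) and Proposition 2, the average risk is at least $\gamma|X|/(18R)\ge c\gamma$. ∎

For Theorem 2, use the plain setting with

$$L=\min\{q,\lceil N^{1/(d+2)}\rceil+1\},\qquad\gamma=\min\Big\{\frac\eta{3L},\frac14\sqrt{L^d/N}\Big\}.$$

Since $q^d\ge cR$, we have $\gamma\ge c\,r_d(R,N)$. The laws satisfy Assumption 1, and their other stated properties follow from Proposition 2.

For Theorem 4, use the shortcut and signed settings with $d=2$. In both, $L^d\ge cR$ and the setting allows $\gamma$ up to a positive constant. We may therefore take $\gamma=c\min\{1,\sqrt{R/N}\}$. ∎

### B.6 Proof of Corollary 2

Given the past, each daily estimate is unbiased with variance (1). The daily errors are thus uncorrelated, which gives the formula.

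For the upper bound, use single-region clusters on day 1 and the learner of Corollary 1 afterwards. Then

$$\bar r\le\frac CN\Big\{1+\sum_{t=1}^{N-1}r_d(R,t)\Big\}\le C\,r_d(R,N).$$

For the lower bound, each $\mathcal C_t$ is a randomized function of at most $N$ residual vectors. The prior of Theorem 2 therefore gives the same bound on every day. ∎

### B.7 Proof of Theorem 3

Constants in this proof may also depend on $\alpha$ and $\Lambda$.

**Lower bound.** Apply Lemma 1 in the plain setting with

$$L=\min\{q,\lceil N^{1/(2\bar\alpha+d)}\rceil+1\},\qquad\gamma=\min\Big\{\frac\eta3L^{-\bar\alpha},\frac14\sqrt{L^d/N}\Big\}.$$

This $\gamma$ is at least a constant times the claimed rate. The matrix $\Sigma-\Gamma$ vanishes beyond distance $\ell$, and its row sums are bounded in terms of $d$. The matrix $\Gamma$ vanishes beyond distance $\ell L$, and its row sums are at most $L^{-\alpha}$. So (2) holds once $\Lambda\ge\Lambda_0(d,\alpha)$.

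**Upper bound.** For $\alpha\le1$, use Corollary 1. For $\alpha>1$, let $L=\min\{n,\lfloor N^{1/(2\alpha+d)}\rfloor\}$. Tile the grid by cubes of side $L$, truncated at its boundary. Write $Q\sim Q'$ if two tiles coincide or touch, including at corners.

Let $S$ agree with the sample matrix $\widetilde\Sigma$ on $Q\times Q'$ whenever $Q\sim Q'$, and vanish elsewhere. Choose a design minimizing $V(\cdot,S)$ over all designs. Its regret is at most $2\max_{\mathcal C}|V(\mathcal C,S-\Sigma)|/R$.

By (2), the discarded entries contribute at most $2^\Delta R\Lambda L^{-\alpha}$ to this maximum. They contribute nothing if $L=n$.

For the other entries, let $E=\widetilde\Sigma-\Sigma$ and let $U$ run over the sets in (4). For every design, their contribution is at most

$$\sum_{Q\sim Q'}\|E_{QQ'}\|\sum_U\sqrt{|U\cap Q|\,|U\cap Q'|}\le2^{\Delta-1}\sum_{Q\sim Q'}\|E_{QQ'}\|(|Q|+|Q'|).$$

For $N$ centered Gaussian vectors in dimension $p$ with covariance $\Sigma_0$, the sample covariance has expected operator-norm error at most $C\|\Sigma_0\|(\sqrt{p/N}+p/N)$ (Vershynin, 2018, Theorem 4.7.1). Apply this on $Q\cup Q'$, using $\|\Sigma\|\le\kappa+\Lambda$ and $L^d\le N$. It gives $\mathbb E\|E_{QQ'}\|\le C\sqrt{L^d/N}$.

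Each tile is related to at most $3^d$ tiles. The risk is therefore at most $C\{L^{-\alpha}\mathbb I(L<n)+\sqrt{L^d/N}\}$, which has the claimed order. ∎

### B.8 Proof of Theorem 5

(a) Apply Proposition 1 to the true $\Sigma$, using a Lipton–Tarjan separator with $s=\lceil C\varepsilon^{-2}\rceil$ and the bound $V^*\ge R$.

For the other parts, let $G'$ be a graph with $\nu\ge2$ vertices, degrees at most $\theta$, and minimum vertex cover size $\tau$. Use the plain setting with $d=2$, $L=\lceil\sqrt\nu\rceil$, $n=\ell L$ and $\gamma=\eta/(3L)$. Identify the vertices of $G'$ with distinct terminals. Set every price to $\gamma/\theta$. Let $\Gamma$ equal $\gamma/\theta$ on the edges of $G'$ and zero elsewhere.

The resulting matrix has rational entries of $O(\log\nu)$ bits, and $R=O(\nu)$. Moreover,

$$F(T)=\frac\gamma\theta\big(|T|+2\cdot\#\{\text{edges of }G'\text{ not covered by }T\}\big).$$

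Adding one endpoint of each uncovered edge turns $T$ into a vertex cover of size at most $\theta F(T)/\gamma$. In particular, $\min F=\gamma\tau/\theta$. By Proposition 2, a design with regret at most $\varepsilon$ yields in polynomial time a cover of size at most

$$\tau+\frac{3\theta R\varepsilon}{2\gamma}\le\tau+C\theta\varepsilon\nu^{3/2}.\tag{11}$$

(b) Take $\varepsilon=0$. Minimum vertex cover is NP-hard for $\theta=3$ (Garey et al., 1976).

(c) Papadimitriou and Yannakakis (1991) give linear-size, gap-preserving reductions from MAX-3SAT to bounded-degree vertex cover. Under Gap-ETH, there are therefore constants $\theta$ and $\zeta>0$ for which a cover of size at most $\tau+\zeta\nu$ cannot be found in time $2^{o(\nu)}$. Take $\varepsilon=\zeta/(C\theta\sqrt\nu)$ in (11). An algorithm with running time $2^{o(\varepsilon^{-2})}R^{O(1)}$ would find such a cover in time $2^{o(\nu)}$. ∎

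## C. Discussion and Future Works

The results identify rates. Their constants are unoptimized and can be exponential in the degree, so they do not certify a particular two-week experiment. We report no numerical study. The benchmark is the best cluster-randomized design for the DR estimator with known regression functions, as in Zhu et al. (2025).

Two questions remain open. Our hard covariances are nonstationary, and the minimax rate under stationarity may be faster. Also, Theorem 1 shows that the number of days is independent of $R$ for every bounded-degree graph family whose $s$-separators have vanishing density, uniformly, as $s$ grows. Theorem 4 shows that some geometric condition is needed, but we do not know whether this one is necessary.
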